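# Sampling histogram driven segmentations: on how *stiff* an overlapping histogram penalty can be

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs distribution of a binary Markov random field on $n$ voxels with a quadratic histogram penalty of weight $\lambda$. The $\beta$ bins may overlap arbitrarily. Suppose each voxel contributes total mass at most 1 to the histogram, and its smoothness weights sum to at most a constant below 1. We prove that the single-site Gibbs sampler mixes in polynomial time for $\lambda\le 1/(8\ln\beta+O(1))$, whatever the bin sizes, target and unary terms. Sampling is NP-hard if $\lambda$ may be as large as $(\pi^2+\varepsilon)/\ln\beta$, so this order is optimal. On grids, a weight $\lambda\le\lambda_0/\ln^3 n$ is tractable at every fixed subcritical smoothness, with $\lambda_0$ depending on the smoothness and the dimension.

## 1 Gibbs Distributions with Overlapping Bins

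Up to a constant, the epitome driven segmentation energy of Motwani et al. [1] is

$$E(x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_{j=1}^n w_jx_j+\lambda\Big\|\sum_{j=1}^n x_jH_j-\hat H\Big\|^2,\qquad x\in\{0,1\}^n. \tag{1}$$

Here $H_j\in\mathbb R^\beta$ is the contribution of voxel $j$ to the histogram, and $\hat H$ is the target. In [1], $H_j$ indicates a single bin. We allow any vector, which covers several codebooks at once, soft assignments and linear measurements.

The analysis in [1] concerns minimizing (1) after an offset is added at every voxel. It leaves aside a bin-wise analysis, although bins are far fewer than voxels. We give such an analysis for probabilistic inference: sampling from $\mu(x)=e^{-E(x)}/Z$ and approximating $Z$. These tasks yield voxel marginals and likelihoods. We make no claim about minimizing (1).

**The difficulty.** The spectral condition of [2, 3, 4] requires $\lambda\|H\|_{\rm op}^2=O(1)$, where $H$ has columns $H_j$. A bin of $m$ voxels then forces $\lambda=O(1/m)$. The extensions known to us need further structure:

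- a small outlying part of the spectrum [5];
- a single strongly repulsive direction [6, 7], or one cardinality constraint [8];
- two bins per variable, with bounded bin sizes [9].

Theorem 1 needs no assumption on the rank, norm or overlap pattern of $H$. For weak smoothness it reaches $\lambda$ of order $1/\ln\beta$. At that weight, an error of $\sqrt{\ln\beta}$ voxels has constant cost, however large the bin. Theorem 2 treats stronger smoothness on grids, and Theorem 3 gives hardness at the matching order.

The closest analogue is Gaussian sampling on a lattice, which is efficient when the width exceeds the basis lengths by about the square root of the logarithm of the dimension [10]. That argument uses translation invariance, which the cube lacks.

**Our assumption.** Put $a_j=\sqrt\lambda\,H_j$, and let $A$ have columns $a_j$. For $L\ge10$, call the family $(a_j)$ **$L$-light** if it lies in the closed convex hull of some vectors $\pm t_1,\pm t_2,\dots$ with

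$$\sum_k \exp\Big(-\frac1{8\|t_k\|^2}\Big)\le e^{-L}. \tag{2}$$

Then $\|a_j\|^2\le 1/(8L)$, and every subfamily is $L$-light. Throughout, $u$ is a standard Gaussian vector in $\mathbb R^\beta$.

| Assumption on the columns | Sufficient bound on $\lambda$ | Vectors $t_k$ |
|---|---|---|
| $\lVert H_j\rVert_1\le r$ | $1/(8r^2(L+\ln\beta))$ | $r\sqrt\lambda\,e_b$ |
| $\lVert H_j\rVert_2\le 1$ | $1/(8(L+\ln n))$ | $a_j$ |
| $\mathbb E\max_j\lvert\langle H_j,u\rangle\rvert\le W$ | $1/(16K^2LW^2)$ | see below |

Table 1: Conditions that make the family $L$-light.

The last row uses Talagrand's theorem [11]. For a universal constant $K$, it places the $a_j$ in the closed convex hull of vectors $\pm t_k$ with $\|t_k\|\le K\sqrt\lambda\,W/\sqrt{\ln(k+1)}$. The sum in (2) is then at most $\sum_{k\ge2}k^{-2L}\le e^{-L}$.

## 2 Controlling the Histogram Term

We will compare two independent segmentations, which removes the unary terms and the target. Their difference is described by an oscillating Gaussian integral. The first step is to show that its oscillating part is small *relative to the integral*, although the integral may be exponentially small.

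Let $(a_j)$ be $L$-light, and set

$$y_j=\langle a_j,u\rangle,\quad \delta=\frac\pi6,\quad p=2e^{-L},\quad \psi(y)=\max\{|\cos y|,\tfrac12\},\quad \Psi(u)=\prod_j\psi(y_j).$$

Let $\rho$ be the Gaussian law reweighted by $\Psi$ and normalized. Let $\mathcal K=\{u:|y_j|\le\delta\text{ for all }j\}$.

**Lemma 1.** *For every $t\ne0$ and $r>0$,*

$$\rho(\langle t,u\rangle>r)\le\frac{e^{-r^2/(2\|t\|^2)}}{1-p},\qquad\text{and}\qquad\rho(\mathcal K^c)\le\frac p{1-p}. \tag{3}$$

*Proof.* Let $M=\sup_v\mathbb E\,\Psi(u+v)\le1$. As in Banaszczyk's lattice tail bounds [12], we turn a tail into a shift. With $z=r/\|t\|^2$, for every $v$,

$$\begin{aligned}\mathbb E\big[\Psi(u+v)1_{\langle t,u\rangle>r}\big]&\le e^{-zr}\,\mathbb E\big[e^{z\langle t,u\rangle}\Psi(u+v)\big]\\&=e^{-r^2/(2\|t\|^2)}\,\mathbb E\,\Psi(u+v+zt)\le e^{-r^2/(2\|t\|^2)}M.\end{aligned} \tag{4}$$

The half-spaces $\pm\langle t_k,u\rangle>\delta$ cover $\mathcal K^c$, and $\delta^2/2>1/8$. So (2) gives

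$$\mathbb E\big[\Psi(u+v)1_{u\notin\mathcal K}\big]\le pM. \tag{5}$$

It remains to bound $M$. Let $\cos_+$ equal $\cos$ on $[-\pi/2,\pi/2]$ and 0 elsewhere. We claim that for every real $s$ there is an $s'$ with

$$\psi(s+y)\le\cos_+(s'+y)\qquad\text{for all }|y|\le\delta. \tag{6}$$

Since $\psi$ is even and $\pi$-periodic, we may take $0\le s\le3\delta$. Note that $\psi=\cos$ on $[-2\delta,2\delta]$.

*Case 1:* $s\le\delta$. Take $s'=s$, which gives equality.

*Case 2:* $\delta\le s\le2\delta$. Take $s'=\delta$. We have $0\le\delta+y\le s+y\le\pi/2$, and $\psi$ is nonincreasing on $[0,\pi/2]$.

*Case 3:* $2\delta\le s\le3\delta$. Take $s'=0$. Here $s+y\in[\delta,4\delta]$, so $\psi(s+y)\le\cos\delta\le\cos y$.

Applying (6) with $s=\langle a_j,v\rangle$ for each $j$ gives

$$\mathbb E\big[\Psi(u+v)1_{u\in\mathcal K}\big]\le\mathbb E\prod_j\cos_+(y_j+s'_j).$$

Marginals of log-concave functions are log-concave (Prékopa's theorem). Hence the right side is a log-concave function of $(s_j')\in\mathbb R^n$. It is also even, so it is largest at 0, where it is at most $\mathbb E\Psi$.

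Together with (5), this gives $M\le\mathbb E\Psi+pM$. Thus $M\le\mathbb E\Psi/(1-p)$, and (3) follows from (4) and (5) at $v=0$. □

**Lemma 2.** *Let $(a_j)$ be $L$-light, and let $\tau\in\{\pm1\}^n$ have law proportional to $e^{-\|A\tau\|^2/2}$. Then for all $g\in\mathbb R^n$,*

$$\mathbb E\langle g,\tau\rangle^2\le(1+4/L)\|g\|^2.$$

*Proof.* Take $\|g\|=1$ and put $V=\mathbb E\langle g,\tau\rangle^2$. Since $e^{-\|A\tau\|^2/2}=\mathbb E\,e^{\mathrm i\langle u,A\tau\rangle}$,

$$F(z):=2^{-n}\sum_\tau e^{-\|A\tau\|^2/2+z\langle g,\tau\rangle}=\mathbb E\prod_j\cosh(zg_j+\mathrm iy_j).$$

At $z=0$, the product equals $\Psi$ on $\mathcal K$ and is at least $-\Psi$ elsewhere. Lemma 1 therefore gives

$$F(0)\ge\frac{1-3p}{1-p}\,\mathbb E\Psi\ge\frac{\mathbb E\Psi}{1+3p}. \tag{7}$$

For real $\alpha$, writing $\psi=\psi(y)\le1$,

$$|\cosh(\alpha+\mathrm iy)|^2=\cos^2y+\sinh^2\alpha\le\psi^2+e^{\alpha^2}-1\le\psi^2e^{\alpha^2/\psi^2}.$$

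So for real $z$ we have $F(z)\le\mathbb E[\Psi e^{z^2\xi/2}]$, where $\xi=\sum_jg_j^2/\psi(y_j)^2\in[1,4]$.

The law of $\tau$ is symmetric, so $F(z)/F(0)\ge1+z^2V/2$. Choose $z^2/2=\sqrt p$. Using (7) and $e^s\le1+s+s^2$ on $[0,1]$,

$$1+\sqrt p\,V\le(1+3p)\,\mathbb E_\rho e^{\sqrt p\,\xi}\le1+\sqrt p\,\mathbb E_\rho\xi+22p.$$

We have $\psi(y)^{-2}\le1+3y^2$. Integrating (3) gives $\mathbb E_\rho y_j^2\le4\|a_j\|^2/(1-p)$. Hence

$$V\le1+\frac{13}{8L}+22\sqrt2\,e^{-L/2}\le1+\frac4L,$$

where the last step uses $L\ge10$. □

**Lemma 3.** *Suppose all $c_{ij}=0$ and $(a_j)$ is $L$-light. For all unary terms and targets,*

$$\operatorname{Cov}_\mu(x)\preceq(1+4/L)\operatorname{diag}(\operatorname{Var}_\mu x_j). \tag{8}$$

*Proof.* We use the classical duplication of variables [13]. Draw $X,Y$ independently from $\mu$, and put $S=X+Y$ and $\tau=X-Y$. The parallelogram law gives

$$E(X)+E(Y)=\langle w,S\rangle+\tfrac\lambda2\|HS-2\hat H\|^2+\tfrac12\|A\tau\|^2. \tag{9}$$

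Given $S$, the vector $\tau$ is supported on $D=\{j:S_j=1\}$. On $D$ it has the law of Lemma 2 for the subfamily $(a_j)_{j\in D}$. Therefore

$$\operatorname{Var}\langle g,X\rangle=\tfrac12\mathbb E\langle g,\tau\rangle^2\le(1+4/L)\sum_jg_j^2\,\frac{\Pr(j\in D)}2.$$

Finally, $\Pr(j\in D)=2\operatorname{Var}X_j$. □

## 3 Obtaining Rapid Mixing

The Gibbs sampler repeatedly picks a uniformly random voxel and resamples its label given all the others. For $f>0$, write $\operatorname{Ent}f=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$. A measure satisfies *approximate tensorization* $\mathrm{AT}(T)$ if

$$\operatorname{Ent}f\le T\sum_j\mathbb E\operatorname{Ent}(f\mid x_{-j})\qquad\text{for all }f>0.$$

By convexity, each step of the sampler then shrinks relative entropy by a factor $1-1/(Tn)$. By Pinsker's inequality, from any start it is within total variation distance $\varepsilon$ of $\mu$ after

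$$\Big\lceil Tn\,\ln\frac{n+\max E-\min E}{\varepsilon^2}\Big\rceil \tag{10}$$

steps.

A *tilt* of a measure multiplies it by $e^{\langle h,x\rangle}$ and renormalizes. In (1), this only changes the unary terms. The next two lemmas adapt known arguments, from [4] and from [2, 14] respectively. We include the proofs to keep track of the constants.

**Lemma 4.** *Under the assumptions of Lemma 3, $\mu$ satisfies $\mathrm{AT}(2n^{4/L})$.*

*Proof.* Put $\eta=4/L\le0.4$. Let $I$ be the Legendre transform of $h\mapsto\ln\mathbb E_\mu e^{\langle h,x\rangle}$. Its Hessian at $m\in(0,1)^n$ is the inverse covariance of the tilt with mean $m$. By (8), this Hessian dominates $(1+\eta)^{-1}\operatorname{diag}(1/(m_j(1-m_j)))$.

The diagonal matrix here is the Hessian of $\sum_j\mathrm{KL}(\mathrm{Ber}(m_j)\|\mu_j)$, where $\mu_j$ is the law of $x_j$. This sum and $I$ both vanish to first order at the mean of $\mu$. So the sum is at most $(1+\eta)I(m)$. Every law with mean $m$ has relative entropy at least $I(m)$ with respect to $\mu$. Hence

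$$\sum_j\operatorname{Ent}\big(\mathbb E[f\mid x_j]\big)\le(1+\eta)\operatorname{Ent}f.$$

By the chain rule for entropy, this says

$$(n-1-\eta)\operatorname{Ent}f\le\sum_j\mathbb E\operatorname{Ent}(f\mid x_j).$$

Fixing a label gives an instance of the same kind. The best constants $T_n$ therefore satisfy $T_1=1$ and $T_n\le T_{n-1}(n-1)/(n-1-\eta)$. It follows that

$$T_n\le\exp\sum_{k<n}\Big(\frac\eta k+\frac{\eta^2}{k^2}\Big)\le2n^\eta.\qquad\square$$

**Lemma 5.** *Let $\nu$ be a probability measure of full support on $\{0,1\}^n$. Suppose all its tilts satisfy $\mathrm{AT}(T)$ and have covariance at most $KI$. Let $J\succeq0$ with $\theta=K\|J\|<1$. Then all tilts of $\nu_J\propto\nu\,e^{x^\top Jx/2}$ satisfy $\mathrm{AT}(T/(1-\theta))$.*

*Proof.* The hypothesis is invariant under tilts, so it suffices to treat $\nu_J$. Let $\nu_\varphi$ be the tilt of $\nu$ by $J^{1/2}\varphi$. Then $\nu_J$ is the mixture of the $\nu_\varphi$ in which $\varphi$ has density proportional to

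$$e^{-\|\varphi\|^2/2}\,\mathbb E_\nu e^{\langle J^{1/2}\varphi,x\rangle}.$$

This density is $(1-\theta)$-strongly log-concave. For $F(\varphi)=\mathbb E_{\nu_\varphi}f$, the Bakry–Émery inequality gives

$$\operatorname{Ent}F\le\frac1{2(1-\theta)}\,\mathbb E\frac{\|\nabla F\|^2}F.$$

We have $\nabla F=F\,J^{1/2}(m'-m)$, where $m$ and $m'$ are the means of $\nu_\varphi$ and $f\nu_\varphi/F$. The covariance bound for all tilts gives $\ln\mathbb E_{\nu_\varphi}e^{\langle h,x-m\rangle}\le K\|h\|^2/2$. By duality, $\|m'-m\|^2\le2K\operatorname{Ent}_{\nu_\varphi}f/F$. Thus

$$\operatorname{Ent}f=\operatorname{Ent}F+\mathbb E\operatorname{Ent}_{\nu_\varphi}f\le\frac{\mathbb E\operatorname{Ent}_{\nu_\varphi}f}{1-\theta}\le\frac T{1-\theta}\sum_j\mathbb E\operatorname{Ent}(f\mid\varphi,x_{-j}).$$

Removing the conditioning on $\varphi$ can only increase each summand. □

Let $C$ be the symmetric matrix of the weights $c_{ij}$, which in this section may have either sign. Let $\Delta$ be half the difference between its largest and smallest eigenvalues, so $\Delta\le\max_i\sum_j|c_{ij}|$.

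Since $x_j^2=x_j$, the smoothness term equals $-x^\top Jx/2$ plus a linear function, where $J=2(C-\lambda_{\min}(C)I)$. Here $J\succeq0$ and $\|J\|=4\Delta$. Lemmas 3 and 4 let us apply Lemma 5 with $K=(1+4/L)/4$. This proves the main result.

**Theorem 1.** *Suppose the vectors $\sqrt\lambda\,H_j$ are $L$-light, $L\ge10$, and $\theta=(1+4/L)\Delta<1$. For all unary terms and targets, the Gibbs sampler for (1) mixes within the number of steps (10), with*

$$T=\frac{2n^{4/L}}{1-\theta}.$$

*In particular, the lightness assumption holds whenever $\|H_j\|_1\le1$ for all $j$ and $\lambda\le1/(8(L+\ln\beta))$.*

The assumptions survive fixing labels. For fixed $\theta<1$, self-reducibility [15] therefore gives a fully polynomial randomized approximation scheme (FPRAS) for $Z$.

**A statement for general Ising models.** Consider the law proportional to $\exp(\frac12\sigma^\top(J-Q)\sigma+\langle h,\sigma\rangle)$ on $\{\pm1\}^n$. Assume, for a fixed $\gamma>0$, that

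$$0\preceq J\preceq(1-\gamma)I,\qquad Q\succeq0,\qquad\max_jQ_{jj}\le\frac1{32\ln n}.$$

Apply Theorem 1 with $A^\top A=2Q$ and $L=\ln n$. For large $n$ it gives $\mathrm{AT}(O(1/\gamma))$, and hence $O(n\log n)$ mixing for polynomially bounded fields. This extends the mixing theorem of [4], which is the case $Q=0$, to repulsive parts of any rank and of norm up to order $n/\ln n$. The bound 1 on $J$ cannot be raised unless $\mathrm{NP}=\mathrm{RP}$ [16].

## 4 Voxel Grids up to the Critical Smoothness

On the 3-D grid with uniform weights $c$, Theorem 1 covers $c<1/6$. We now go up to the critical weight $c_*(d)$, which is twice the critical inverse temperature of the Ising model on $\mathbb Z^d$. Numerically, $c_*(3)\approx0.443$.

Fix $d\ge2$ and $0<c<c_*(d)$. The $n\ge2$ voxels lie in $\mathbb Z^d$, edges join nearest neighbours, $0\le c_{ij}\le c$, and $\|H_j\|_2\le1$. Constants depend only on $d$ and $c$.

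We use one known fact about the case $\lambda=0$. Suppose a box contains the $\ell_\infty$-ball of radius $\ell$ around $v$. For all unary terms,

$$\Pr(x_v=1\mid\text{boundary}\equiv1)-\Pr(x_v=1\mid\text{boundary}\equiv0)\le K_0e^{-\ell/K_0}. \tag{11}$$

This combines the Ding–Song–Sun inequality [17, Theorem 1.1 and Corollary 1.6], Griffiths' monotonicity in the weights, and subcritical decay [18].

We also use the two-copy cluster representation of [19]. Let $P_0$ draw independent $X,Y$ from the model with $\lambda=0$, and independently mark each edge with probability $1-e^{-2c_{ij}}$. Define $S,\tau,D$ as before. An edge $ij$ is *open* if it is marked and $\tau_i=\tau_j\ne0$. *Clusters* are the components of $D$ under open edges. Let $C_v$ be the cluster of $v$, empty if $v\notin D$. Let $\omega$ record $S$ and the open edges.

An edge inside $D$ that is not open has total weight $e^{-2c_{ij}}$, whether or not its two signs agree. The unary terms and the edges not inside $D$ depend only on $S$. So under $P_0$, given $\omega$, the signs of $\tau$ on the clusters are independent and uniform.

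Put $G(S)=\exp(-\frac\lambda2\|HS-2\hat H\|^2)$.

**Lemma 6.** *There are $\kappa\in(0,\pi/6]$, $\lambda_1>0$ and $K_1$ with the following property. Let $\lambda\le\lambda_1$, and assign a number $r(C)\in[\cos\kappa,1]$ to every set $C$ of voxels. Under the law proportional to $P_0\cdot G(S)\prod_{\text{clusters }C}r(C)$, for all $v$ and $m$,*

$$\Pr(|C_v|\ge m)\le K_1e^{-m/K_1}.$$

*Proof.* Tile $\mathbb Z^d$ by cubes of side $\ell$. For a tile, let $\Lambda$ be the concentric cube of side $3\ell$. Call the tile *bad* if an open path joins it to the outside of $\Lambda$.

Condition on both labelings outside $\Lambda$, and on the marks of edges with no end in $\Lambda$. The two extra factors then act as follows.

- The linear part of $-\ln G$ adds the *same* unary terms to $X$ and $Y$. Its quadratic part lies in $[0,2\lambda|\Lambda|^2]$.
- Clusters that avoid $\Lambda$ and its outer boundary are already determined. There are at most $(3\ell+2)^d$ others.

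Given $\ell$, choose $\kappa$ and $\lambda_1$ small. The conditional law then has density at most 2 relative to the following reference law: independent marks and two independent $\lambda=0$ models in $\Lambda$, with equal unary terms and possibly different boundary labels.

Under the reference law, consider the event that a voxel $v$ of the tile reaches the outside by an open path with $\tau=1$. This event is increasing in $X$ and decreasing in $Y$. By monotonicity of the ferromagnetic model, it is most likely when $X\equiv1$ and $Y\equiv0$ on the boundary. In that case, clusters missing the boundary have uniform signs, so the event has probability $\mathbb E[X_v-Y_v]$. This is bounded by (11).

The case $\tau=-1$ is symmetric. So a tile is bad with conditional probability at most $q=4\ell^dK_0e^{-\ell/K_0}$.

Among any $k$ tiles, at least $k/4^d$ have positions congruent modulo $4\ell$. When we condition outside the cube $\Lambda$ of one of these, the status of the others is determined. Hence all $k$ tiles are bad with probability at most $q^{k/4^d}$.

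If $|C_v|\ge m>(3\ell)^d$, the tiles meeting $C_v$ are bad, form a connected set, and number at least $m/\ell^d$. At most $(2de)^k$ connected sets of $k$ tiles contain a given tile. Choose $\ell$ so that $2de\,q^{4^{-d}}\le e^{-1}$. The probability is then at most $e^{-m/\ell^d}$, and smaller $m$ are absorbed in $K_1$. □

**Lemma 7.** *There are $\lambda_0>0$ and $K$ such that $\lambda\le\lambda_0/\ln^3n$ implies $\operatorname{Cov}_\mu(x)\preceq KI$ for all unary terms and targets.*

*Proof.* Draw $X,Y$ from $\mu$, mark the edges as above, and let $P$ be the law of $\omega$. Put $a_C=\sum_{j\in C}a_j$ and $y_C=\langle a_C,u\rangle$. Splitting the histogram terms as in (9),

$$P(\omega)\propto P_0(\omega)G(S)F_\omega,\qquad F_\omega=\mathbb E\prod_C\cos y_C.$$

Choose $s=O(\ln n)$, $s\ge1$, with $nK_1e^{-s/K_1}\le1/(2n)$. Call a cluster *small* if it has at most $s$ voxels. Define

$$\mathcal B=\{u:|y_j|\le\kappa/s\text{ for all }j\},\qquad R_\omega=\mathbb E\Big[1_{\mathcal B}\prod_{C\text{ small}}\cos y_C\Big].$$

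Small clusters have $\|a_C\|^2\le s^2\lambda=O(\lambda_0/\ln n)$. For small $\lambda_0$, their vectors thus form a 10-light family. Apply Lemma 1 to this family, with its own $\Psi$ and $\rho$. Again for small $\lambda_0$,

$$\rho(\mathcal B^c)\le4n\,e^{-\kappa^2/(2s^2\lambda)}\le\tfrac14.$$

On $\mathcal B$, the product defining $R_\omega$ equals $\Psi$, so $R_\omega\ge\frac34\mathbb E\Psi$. Consequently:

- $F_\omega\le\mathbb E\Psi\le\frac43R_\omega$ for every $\omega$;
- $F_\omega\ge R_\omega-\frac14\mathbb E\Psi\ge\frac23R_\omega$ if all clusters are small.

Let $\hat P(\omega)\propto P_0(\omega)G(S)R_\omega$. This is a mixture, over $u\in\mathcal B$, of laws covered by Lemma 6. Under $\hat P$, all clusters are therefore small with probability at least $1-1/(2n)$. The two bounds above now give $P\le4\hat P$.

If all clusters of $\omega$ are small, their signs have the conditional law of Lemma 2. Otherwise we use $\langle g,\tau\rangle^2\le n\|g\|^2$. By Cauchy–Schwarz,

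$$2\operatorname{Var}\langle g,X\rangle\le\tfrac32\,\mathbb E_P\sum_C\Big(\sum_{j\in C}g_j\Big)^2+2\|g\|^2\le\Big(6\max_v\mathbb E_{\hat P}|C_v|+2\Big)\|g\|^2.$$

Lemma 6 bounds the last expectation by a constant. □

For small $\lambda_0$, the $a_j$ are $(10+\ln n)$-light. By Lemma 4, the model without smoothness satisfies $\mathrm{AT}(2e^4)$. The matrix $J$ defined before Theorem 1 has norm at most $8dc$. Add it in $\lceil16dcK\rceil$ equal steps. Every intermediate model is covered by Lemma 7, so by Lemma 5 each step at most doubles the constant. This proves the following.

**Theorem 2.** *For $d\ge2$ and $0<c<c_*(d)$, there are $\lambda_0>0$ and $T$, depending only on $d$ and $c$, with the following property. Consider (1) on $n\ge2$ voxels of $\mathbb Z^d$, with nearest-neighbour weights in $[0,c]$, columns $\|H_j\|_2\le1$, and $\lambda\le\lambda_0/\ln^3n$. For all unary terms and targets, the Gibbs sampler mixes within the number of steps (10).*

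## 5 Tightness of the Logarithmic Bound

The histogram penalty is convex, so the logarithm in Theorem 1 might look like an artifact of a union bound. Two constructions show that it is needed. Bin counts are integers, and this leaves a periodic ripple of size $e^{-\Theta(1/\lambda)}$ in the weight of a bin. Overlapping bins can add these ripples coherently. A related effect confines the three-dimensional discrete Gaussian model [20].

We reduce from Max-Cut on cubic graphs, which is NP-hard [21]. Let the graph have $N$ vertices, with $N$ large. Write $\langle t\rangle$ for the distance from a real number $t$ to $\mathbb Z$, and put $\gamma=1/(40N)$.

For $t\in\mathbb R^N$, round each coordinate to a nearest integer and cut the graph by parity. Let $U(t)\le3N/2$ count the uncut edges. If all $\langle t_v\rangle\le\gamma$, then every uncut edge $vv'$ has

$$|t_v+t_{v'}-1|\ge1-2\gamma. \tag{12}$$

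Neither construction uses smoothness or unary terms. In each, a labeling determines a vector $t$ with $e^{O(N\ln N)}$ possible values. Let $Z(t)$ be the total weight of the labelings with value $t$. We will find $Z_0$ and $\Lambda\in[N^2,2N^2]$ such that

$$Z(t)\ge Z_0\,e^{-\Lambda U(t)-O(N\ln N)}\qquad\text{for }t\in\{0,1\}^N, \tag{13}$$

$$Z(t)\le Z_0\,e^{-\Lambda(U(t)-1/4)+O(N\ln N)}\qquad\text{for all }t. \tag{14}$$

A sample from $\mu$ then yields a maximum cut with probability $1-e^{-\Omega(N^2)}$.

A *class* is a set of $2M$ voxels with identical columns. It has $\binom{2M}{M}b_M(X)$ labelings with $M+X$ foreground voxels. The function $b_M$ is even and vanishes for $|X|>M$. For $0\le X\le M$,

$$b_M(X)=\prod_{i=1}^X\frac{M-i+1}{M+i}.$$

It follows that $b_M(X)\ge1-X^2/M$ for all $X$, and that

$$e^{-X^2/(M-X)}\le b_M(X)\le e^{-X^2/(M+X)}\qquad(0\le X<M). \tag{15}$$

We absorb the factors $\binom{2M}M$ into $Z_0$.

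**Example 1: soft assignments.** Fix $\varepsilon>0$. Let $k=N^a$ for a large integer $a=a(\varepsilon)$. Take $k$ bins for each vertex and one for each edge, so $\beta=Nk+3N/2$. Choose a rational $\lambda$ with

$$\pi^2+\varepsilon/2\le\lambda\ln\beta\le\pi^2+\varepsilon.$$

Put $z=e^{-\pi^2/\lambda}$. For $a$ large enough, $kz\ge N^6$. Set $B=\lceil N/\sqrt\lambda\rceil$, $\Lambda=\lambda B^2$, $R=k+3B$ and $M=k^3$.

Each vertex bin $(v,l)$ has a private class, assigned wholly to that bin, with count $M+X_{v,l}$. Each vertex $v$ also has a central class, with count $M+Rt_v$. A central voxel gives mass $1/R$ to each bin $(v,l)$, and $B/R$ to each of the three edge bins at $v$. All columns are probability vectors.

Use the target $M+M/R$ for vertex bins and $B+2BM/R$ for edge bins. Then

$$E=\lambda\sum_{v,l}(X_{v,l}+t_v)^2+\Lambda\sum_{vv'}(t_v+t_{v'}-1)^2.$$

Let $\vartheta(t)=\sum_{X\in\mathbb Z}e^{-\lambda(X+t)^2}$, and include $\vartheta(0)^{Nk}$ in $Z_0$. By Poisson summation and $1-\cos2\pi t\ge8\langle t\rangle^2$,

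$$\frac{\vartheta(t)}{\vartheta(0)}=\frac{\sum_{m\in\mathbb Z}z^{m^2}\cos2\pi mt}{\sum_{m\in\mathbb Z}z^{m^2}}\le1-z(1-\cos2\pi t)\le e^{-8z\langle t\rangle^2}.$$

Since $b_M\le1$,

$$Z(t)\le Z_0\exp\Big(-8N^6\sum_v\langle t_v\rangle^2-\Lambda\sum_{vv'}(t_v+t_{v'}-1)^2\Big).$$

If some $\langle t_v\rangle>\gamma$, the first term in the exponent is $-\Omega(N^4)$, which gives (14). Otherwise (12) gives (14).

For $t\in\{0,1\}^N$, the edge bins cost exactly $\Lambda U(t)$. Each central class has $b_M\ge1/2$. Summing over a private class gives at least $\vartheta(0)(1-O(1/(\lambda M)))$. This proves (13).

**Example 2: at most six binary bins per voxel.** Let $1/\ln N\le\lambda\le1$. Put $\alpha=30\pi^2/\lambda$ and $k=N^{303}$, so that $ke^{-\alpha}\ge N^6$. Set $M=k^2$, $\Lambda=N^2$ and $R=k^2/N^2$.

Take a cubic bipartite multigraph $\Gamma$ with $k$ nodes on each side, whose Laplacian $\mathcal L$ has second eigenvalue at least $3-2\sqrt2>1/6$. It can be constructed in polynomial time [22].

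Give each vertex $v$ a copy of $\Gamma$. Each node $l$ is a class, with count $M+\varphi_l$ on the left and $M-\varphi_l$ on the right. Each edge of $\Gamma$ is a bin containing its two classes, with target $2M$. The copy thus has energy $\lambda\varphi^\top\mathcal L\varphi$. Let $s(\varphi)$ be the sum of $\varphi$ over the left side, and put $t_v=s(\varphi)/k$.

For each edge $vv'$, add a bin containing the left classes of both copies and a private class of $2R$ voxels. Its target is $2kM+R+k$. Every voxel lies in at most six bins.

*The weight of one copy.* Define

$$W(s)=\sum_{\varphi\in\mathbb Z^{2k}:\ s(\varphi)=s}e^{-\lambda\varphi^\top\mathcal L\varphi},$$

and include $W(0)^N$ in $Z_0$. Subtracting $(s/k)\mathbf 1$ from $\varphi$ shows that $W(s)$ is the Gaussian mass of a translate of the lattice $\{s(\varphi)=0\}$. Hence $W(k)=W(0)$, and Poisson summation gives $W(s)\le W(0)$.

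Define $Q$ by $\varphi^\top Q\varphi=\varphi^\top\mathcal L\varphi+s(\varphi)^2/k$. If $\varphi'$ is the part of $\varphi$ orthogonal to $\mathbf 1$, then $|s(\varphi')|\le\sqrt k\,\|\varphi'\|$. Therefore

$$\|\varphi\|^2\le4s(\varphi)^2/k+5\|\varphi'\|^2\le30\,\varphi^\top Q\varphi. \tag{16}$$

Now consider

$$\Theta(t)=\sum_{\varphi\in\mathbb Z^{2k}}e^{-\lambda(\varphi-t\mathbf 1)^\top Q(\varphi-t\mathbf 1)}=\sum_sW(s)\,e^{-\lambda(s-kt)^2/k}.$$

By Poisson summation, $\Theta(t)/\Theta(0)=\mathbb E\,e^{2\pi\mathrm it\sum_l\xi_l}$, where $\xi\in\mathbb Z^{2k}$ has weight $\exp(-\pi^2\xi^\top Q^{-1}\xi/\lambda)$.

By (16), this weight is $e^{-\alpha\|\xi\|^2}$ times the exponential of a positive semidefinite form. The latter is a Gaussian average of functions $e^{\langle h,\xi\rangle}$. So the law of $\xi$ is a mixture of product laws with one-dimensional weights $e^{-\alpha m^2+hm}$.

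Each such one-dimensional law gives probability at least $1/3$ to its mode, and at least $e^{-\alpha}/3$ to a neighbouring integer. Its characteristic function at $2\pi t$ therefore has squared modulus at most $1-e^{-\alpha}\langle t\rangle^2$. Also, $\Theta(0)\le W(0)(1+\sqrt{\pi k/\lambda})$. Thus

$$W(s)\le\Theta(s/k)\le N^{O(1)}\,W(0)\,e^{-N^6\langle s/k\rangle^2}. \tag{17}$$

*The weight of an edge bin.* Summing over its private class gives

$$f(D)=\sum_Yb_R(Y)e^{-\lambda(D+Y)^2},\qquad D=k(t_v+t_{v'}-1).$$

We always have $f(D)\le2R+1$. If $|D|\ge(1-2\gamma)k$, each summand has $|Y|\ge(1-3\gamma)k$ or $|D+Y|\ge\gamma k$. By (15), in that case

$$f(D)\le N^{O(1)}e^{-\Lambda(1-6\gamma)}.$$

Since $6\gamma U(t)<1/4$, this bound, (12) and (17) prove (14).

For (13), note that $f(0)\ge1$, and $f(\pm k)\ge e^{-\Lambda-1}$ by (15). When $t_v\in\{0,1\}$, the weights defining $W$ make $\varphi-t_v\mathbf 1$ a centred lattice Gaussian. Its second moments are at most those of the corresponding continuous Gaussian [12]. So (16) gives $\mathbb E\|\varphi\|^2=O(k/\lambda)$. The factor $\prod_lb_M(\varphi_l)\ge1-\|\varphi\|^2/M$ thus has mean at least $1/2$. This proves (13).

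Both examples have size polynomial in $N$. The classes of instances below are closed under fixing labels, so an FPRAS would yield a sampler [15]. The two examples therefore establish the following.

**Theorem 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, none of the following classes admits an FPRAS for $Z$, or a polynomial-time sampler with total variation error $1/2$. This holds even with no smoothness or unary terms.*

1. *All $H_j$ are probability vectors and $\lambda\le(\pi^2+\varepsilon)/\ln\beta$, for any fixed $\varepsilon>0$.*
2. *All $H_j$ are binary with at most six ones, and $\lambda\le K/\ln\beta$ for a suitable absolute constant $K$.*
3. *All $H_j$ are binary with at most six ones, and $\lambda$ is any fixed rational number in $(0,1]$.*

For soft histograms with $\Delta$ bounded below 1, Theorems 1 and 3 place the limit of efficient sampling between $(1/8-o(1))/\ln\beta$ and $(\pi^2+o(1))/\ln\beta$. We have not determined the constant. We also do not know whether $\ln^3n$ in Theorem 2 can be replaced by $\ln n$.
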